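# Transport to Mixtures without Loss of Order

Claude

*Autonomous unpublished manuscript*

### A Closed-Form Tail Correction for Quasi-Monte Carlo Points and Sparse Grids

**Abstract.** Klebanov and Sullivan constructed an explicit ODE that transports a reference distribution to any mixture of its shifted and scaled copies. They left open for which integrands the transported quadrature rules keep their order. We show that their map can lose this order even for smooth integrands, and we repair it. Our main result is a corrected ODE, still in closed form for Gaussian mixtures, whose time-one map $T$ is an exact transport and a smooth bi-Lipschitz diffeomorphism. For Gaussian mixtures with arbitrary covariances, $\|D^kT(x)\|\le C_k(1+|x|)^{k-1}$. These exponents are optimal, and the constants do not depend on the number of components or on their weights. Composition with $T$ is an isomorphism between the Sobolev spaces of the target and of the reference, of every order. Consequently, quasi-Monte Carlo points attain the error $N^{-1}$ up to logarithms, and higher-order rules attain every algebraic order. With the original map, two Gaussian components suffice to limit scrambled nets to the order $\frac12+\frac1{2d}+\eta$, for any $\eta>0$.

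**Keywords.** Gaussian mixtures • quasi-Monte Carlo • sparse grids • transport maps • weighted Sobolev spaces

**2020 Mathematics Subject Classification.** 65D32 • 65D40 • 65C05 • 46E35

## 1. Introduction

Suppose that an expected value $\mathbb E_{\mathbb P_{\rm tar}}[f]$ on $\mathbb R^d$ is to be computed, and that good quadrature rules are known only for a simpler distribution $\mathbb P_{\rm ref}$. If $T_\sharp\mathbb P_{\rm ref}=\mathbb P_{\rm tar}$, then one may move the nodes by $T$ and keep the weights. This is the same as applying the original rule to $f\circ T$. For the idea to be useful, the map should be

- exact, so that no reweighting is needed;
- explicit, so that it can be evaluated at each node separately;
- regular, so that $f\circ T$ is as smooth as $f$, including in the tails.

For mixture targets, Klebanov and Sullivan (2023, Theorem 5.1) achieve the first two properties by means of an ODE. Their theorem contains no regularity estimate. They pose the description of the admissible integrands as an open problem (ibid., Remark 3.11 and Section 8).

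The main contribution of this paper is an ODE that has all three properties (Theorem 5.2). It agrees with theirs on any prescribed ball and moves points along rays outside a larger ball. The mass beyond a point on its ray is then conserved, which yields sharp bounds on all derivatives of the flow. For this map the open problem has an exact answer on the Sobolev scale:

$$f\circ T\in W^{k,p}(\mathbb P_{\rm ref})\iff f\in W^{k,p}(\mathbb P_{\rm tar}).$$

A correction is necessary, as Theorem 6.1 shows. For Gaussian mixtures, and for integrands all of whose derivatives are bounded, the two maps compare as follows. Here $\eta>0$ is arbitrary.

| Rule with $N$ nodes | Original map, suitable two-component mixture and integrand | Corrected map, every mixture and integrand |
|---|---|---|
| Scrambled nets | root mean square error $\ge cN^{-1/2-1/(2d)-\eta}$ | $\mathcal O(N^{-1}(\log N)^{2d})$ |
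| Deterministic rules | not $\mathcal O(N^{-1-\eta})$, whichever rules are chosen | $\mathcal O(N^{-\alpha})$ attainable for every $\alpha$ |

**Remark 1.1.** High order can also be reached by treating each of the $J$ components separately, or by importance weighting. The first approach divides the budget among the components, and the second changes the quadrature weights. Our bounds concern the original weights, for example $1/N$, and are uniform in $J$. They therefore also apply when $J>N$.

Section 2 discusses earlier work, and Sections 3 and 4 fix the setting. Section 5 states the main theorem and the resulting rates. Section 6 gives the lower bounds for the original map, Section 7 the closed formulas, and Section 8 some open questions. The longer proofs are in Appendix A.

## 2. Related Work

The closest work is that of Klebanov and Sullivan (2023), whose intermediate densities we keep. Their map has since been used in ensemble filtering (Klebanov et al., 2026). Componentwise quasi-Monte Carlo (QMC) methods are analysed by Cui et al. (2023) and Ho et al. (2025).

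Basu and Owen (2016) give conditions under which a transformation preserves the smoothness needed for QMC. Liu (2024), Zeng and Chen (2026), and Chen and Yu (2026) prove root mean square errors $\mathcal O(N^{-1+\eta})$ for learned transports combined with importance weights. The last two papers treat Euler discretisations of ODEs, and assume that the velocity field and its derivatives are bounded. For unequal covariances, the Jacobian of the exact mixture field can grow like $|x|^2$, so this assumption fails.

Lipschitz transports along the heat flow go back to Kim and Milman (2012). Mikulincer and Shenfeld (2023) and Gao et al. (2023) cover Gaussian mixtures with a common covariance. Stéphanovitch (2024) obtains higher regularity for smooth perturbations of a Gaussian, and Chaintron and Picco (2026) treat asymptotically log-concave measures. Mixtures with unequal covariances generally lie outside these classes, because $\nabla\log\rho_{\rm tar}$ can change by an amount of order $|x|$ where two components meet.

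Our construction uses classical devices. These are the flow method of Moser (1965), the solution of a divergence equation by integration along rays, as in the Poincaré lemma and in Bogovskiĭ (1979), and the gluing of two fluxes by cutting off a potential. The truncation in the proof of Corollary 5.4 is in the spirit of Owen (2006). To our knowledge, the corrected field, its estimates and the lower bounds are new.

## 3. Integrand Classes for Transported Quadrature

Throughout, $d\ge2$ and $\langle x\rangle:=(1+|x|^2)^{1/2}$. We write $\gamma:=\mathcal N(0,\mathrm{Id})$, and $T^{\mathcal N}\colon(0,1)^d\to\mathbb R^d$ applies the standard normal quantile function to each coordinate. The space $C_b^\infty$ consists of the smooth functions whose derivatives of every order $k\ge0$ are bounded.

**Definition 3.1.** Let $\mathbb P$ have a positive continuous density, and let $1\le p<\infty$. Then $W^{k,p}(\mathbb P)$ is the space of $f\in W^{k,p}_{\rm loc}(\mathbb R^d)$ for which the norm $\sum_{l\le k}\|D^lf\|_{L^p(\mathbb P)}$ is finite. For $\alpha\in\mathbb N$, the space $H^\alpha_{\rm mix}(\gamma)$ is defined in the same way with $p=2$, using the derivatives $\partial^\beta f$ with $\max_i\beta_i\le\alpha$.

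For a rule $Q_N(g)=\sum_{n=1}^N\mathsf w_ng(X_n)$ and a transport map $T$, set

$$\operatorname{err}_N(f,T):=\mathbb E_{\mathbb P_{\rm tar}}[f]-Q_N(f\circ T).$$

If the rule has a certain rate on a class $\mathcal C$, then the transported rule has the same rate on $\mathcal C_T:=\{f\mid f\circ T\in\mathcal C\}$. This is the class that has to be identified. We use two families of known rules.

**Example 3.2 (QMC).** Take $\mathsf w_n=1/N$ and $X_n=T^{\mathcal N}(U_n)$. The $U_n$ are either the Halton points with indices $1,\dots,N$, or a $(t_0,m,d)$-net in base 2 with $N=2^m$, fixed $t_0$ and nested uniform scrambling. In both cases the star discrepancy is $\mathcal O(N^{-1}(\log N)^d)$, almost surely in the second. Each scrambled point is uniformly distributed (Niederreiter, 1992; Owen, 1997).

**Example 3.3 (Higher order).** On the unit ball of $H^\alpha_{\rm mix}(\gamma)$, there are rules with at most $N$ nodes and worst-case error $\mathcal O(N^{-\alpha}(\log N)^{(d-1)/2})$ (Dũng and Nguyen, 2024). Gauss–Hermite sparse grids have worst-case error $N^{-\alpha/2}$, up to logarithmic factors (Kazashi et al., 2025).

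## 4. The Mixture Flow: Background

Let $\rho_{\rm ref}$ be a positive $C^1$ probability density. Fix centres $a_j$, matrices $A_j$, and weights $w_j\ge0$ with $\sum_{j=1}^Jw_j=1$. For $t\in[0,1]$, put $A_{j,t}:=tA_j+(1-t)\mathrm{Id}$. We choose $\Lambda\ge1$ such that

$$|a_j|,\ \|A_{j,t}\|,\ \|A_{j,t}^{-1}\|\le\Lambda\qquad\text{for all }j,t. \tag{4.1}$$

Such a $\Lambda$ exists whenever the $A_j$ are symmetric positive definite, or are Cholesky factors. Define

$$\rho_{j,t}(x):=\frac{\rho_{\rm ref}(A_{j,t}^{-1}(x-ta_j))}{|\det A_{j,t}|},\qquad v_{j,t}(x):=a_j+(A_j-\mathrm{Id})A_{j,t}^{-1}(x-ta_j),$$

$$\rho_t:=\sum_jw_j\rho_{j,t},\qquad F_t:=\sum_jw_j\rho_{j,t}v_{j,t},\qquad v_t:=F_t/\rho_t .$$

Let $\mathbb P_t$ have density $\rho_t$. Then $\mathbb P_0=\mathbb P_{\rm ref}$, and the target is $\mathbb P_{\rm tar}:=\mathbb P_1$.

If $X\sim\mathbb P_{\rm ref}$, then $A_{j,t}X+ta_j$ has density $\rho_{j,t}$ and moves with the velocity field $v_{j,t}$. Summing the corresponding continuity equations gives

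$$\partial_t\rho_t=-\operatorname{div}F_t. \tag{4.2}$$

The theorem of Klebanov and Sullivan assumes that $\rho_{\rm ref}$ has a finite first moment. It states that $\dot x=v_t(x)$ is solvable on $[0,1]$ for almost every initial point, and that the time-one map transports $\mathbb P_{\rm ref}$ to $\mathbb P_{\rm tar}$. We denote this map by $S$.

**Remark 4.1.** The field $v_t$ is $C^1$ and is a convex combination of affine fields, so it grows at most linearly. By Step 2 in Appendix A.1, $S$ is therefore defined everywhere, and the moment assumption is not needed.

Equation (4.2) is unaffected if a divergence-free field is added to $F_t$. We now use this freedom.

## 5. Corrected Transport Maps to Mixture Distributions

Bounds on the derivatives of a transport require some control of the reference density.

**Assumption 5.1.** The density $\rho_{\rm ref}$ is smooth and positive, and for some $q\ge0$:

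- **(R1)** for every $k\in\mathbb N$ there is $B_k$ with $\|D^k\rho_{\rm ref}(x)\|\le B_k\langle x\rangle^{k(q-1)}\rho_{\rm ref}(x)$ for all $x$;
- **(R2)** $\displaystyle\liminf_{|x|\to\infty}\,|x|^{-q}\big(-x\cdot\nabla\log\rho_{\rm ref}(x)-d\big)>0$.

This holds with $q=2$ for Gaussians and with $q=1$ for products of logistic densities. It holds with $q=0$ for all multivariate Student densities, including the Cauchy density.

For $x\ne0$, define the ray integrals

$$\mu_t(x):=\int_1^\infty\lambda^{d-1}\rho_t(\lambda x)\,\mathrm d\lambda,\qquad G_t(x):=\int_1^\infty\lambda^{d-2}F_t(\lambda x)\,\mathrm d\lambda .$$

Fix any $R>1$ and a smooth function $\chi\colon[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,R]$ and $\chi=1$ on $[2R,\infty)$. Let $\Pi_x:=\mathrm{Id}-xx^\top/|x|^2$. The corrected field is

$$\tilde v_t(x):=\big(1-\chi(|x|)\big)v_t(x)+\frac{\chi(|x|)\,\partial_t\mu_t(x)\,x+|x|\,\chi'(|x|)\,\Pi_xG_t(x)}{\rho_t(x)}, \tag{5.1}$$

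where the fraction is zero for $|x|\le R$. For a Gaussian reference, Section 7 gives (5.1) in closed form.

**Theorem 5.2 (Regular transport to mixtures).** *Let Assumption 5.1 and (4.1) hold.*

**(a)** *The ODE $\dot x=\tilde v_t(x)$ has a unique solution on $[0,1]$ for every initial time and every initial point. Its flow maps $\Phi_{s,t}$ are smooth diffeomorphisms of $\mathbb R^d$ with $(\Phi_{s,t})_\sharp\mathbb P_s=\mathbb P_t$. In particular, $T:=\Phi_{0,1}$ transports $\mathbb P_{\rm ref}$ to $\mathbb P_{\rm tar}$.*

**(b)** *For all $k\ge1$, $s,t\in[0,1]$ and $x\in\mathbb R^d$,*

$$\|D^k\Phi_{s,t}(x)\|\le C_k\langle x\rangle^{(k-1)(q-1)}. \tag{5.2}$$

*In particular, $T$ and $T^{-1}=\Phi_{1,0}$ are globally Lipschitz.*

**(c)** *For all $k\ge0$ and $1\le p<\infty$, the map $f\mapsto f\circ T$ is an isomorphism from $W^{k,p}(\mathbb P_{\rm tar})$ onto $W^{k,p}(\mathbb P_{\rm ref})$, and*

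$$C_{k,p}^{-1}\|f\|_{W^{k,p}(\mathbb P_{\rm tar})}\le\|f\circ T\|_{W^{k,p}(\mathbb P_{\rm ref})}\le C_{k,p}\|f\|_{W^{k,p}(\mathbb P_{\rm tar})}.$$

*The constants depend only on their indices and on $d$, $\rho_{\rm ref}$, $\Lambda$ and $\chi$. They do not depend on $J$ or on the weights $w_j$.*

**Proof.** See Appendix A.1. ∎

Part (c) says that $\mathcal C=W^{k,p}(\mathbb P_{\rm ref})$ gives exactly $\mathcal C_T=W^{k,p}(\mathbb P_{\rm tar})$. Neither derivatives nor integrability are lost.

**Algorithm 5.3 (Corrected ODE transport).**

1. *Input:* a rule $(X_n,\mathsf w_n)_{n\le N}$ for $\mathbb P_{\rm ref}$, and the mixture parameters.
2. For each $n$, solve $\dot x=\tilde v_t(x)$ with $x(0)=X_n$.
3. *Output:* the endpoints $x(1)$, with the unchanged weights $\mathsf w_n$.

**Corollary 5.4 (Convergence rates).** *Let $\mathbb P_{\rm ref}=\gamma$ and $N\ge2$. The following bounds hold with constants independent of $J$ and of the $w_j$.*

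**(a)** *Let $f\in C^d(\mathbb R^d)$ and $\kappa\ge0$ satisfy $\|D^kf(y)\|\le\langle y\rangle^\kappa$ for $0\le k\le d$. Then Halton points give*

$$|\operatorname{err}_N(f,T)|\le CN^{-1}(\log N)^{2d+\kappa/2}.$$

*For scrambled nets, the root mean square error satisfies the same bound.*

**(b)** *If $Q_N$ has worst-case error $r(N)$ on the unit ball of $H^\alpha_{\rm mix}(\gamma)$, then*

$$|\operatorname{err}_N(f,T)|\le C\,r(N)\,\|f\|_{W^{\alpha d,2}(\mathbb P_{\rm tar})}.$$

*In particular, both rates of Example 3.3 carry over to every Gaussian mixture.*

**Proof.** Part (b) follows from Theorem 5.2(c) and the embedding $W^{\alpha d,2}(\gamma)\subset H^\alpha_{\rm mix}(\gamma)$.

For (a), put $g:=f\circ T$. The proof of Theorem 5.2 shows that $\langle T(x)\rangle\le C\langle x\rangle$. Hence $|g|\le C\langle x\rangle^\kappa$, and (5.2) gives $\|D^kg\|\le C\langle x\rangle^{\kappa+d}$ for $k\le d$.

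Let $L:=\sqrt{6\log N}$ and $g_L(x):=g(x)\prod_i\vartheta(x_i/L)$. Here $\vartheta$ is a smooth cutoff that equals 1 on $[-1,1]$ and is supported in $[-2,2]$. The function $g_L\circ T^{\mathcal N}$ has compact support in the open cube, so its Hardy–Krause variation is

$$\int_{\mathbb R^d}|\partial_1\cdots\partial_dg_L|\,\mathrm dx\le CL^{\kappa+2d}.$$

The Koksma–Hlawka inequality now gives the asserted bound for $g_L$. Moreover, $\|g-g_L\|_{L^2(\gamma)}\le C/N$ by the Gaussian tail estimate. This proves the claim for scrambled nets, whose points are uniformly distributed.

The Halton coordinates lie in $[1/(bN),1-1/(bN)]$, where $b$ is the largest base. For $N\ge\sqrt b$, all $X_n$ therefore lie in $[-L,L]^d$, where $g=g_L$. The finitely many smaller $N$ are absorbed in the constant. ∎

No deterministic rule has worst-case order better than $N^{-\alpha}$ on $W^{\alpha d,2}(\mathbb P_{\rm tar})$. To see this, place bumps of height $N^{-\alpha}$ in $N$ disjoint node-free subcubes of $[0,1]^d$ with side length of order $N^{-1/d}$. Part (b) thus attains the optimal order on this class, up to logarithms.

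**Example 5.5 (Two crossing Gaussians).** Let $\mathbb P_{\rm ref}=\gamma$ and $\varepsilon\in(0,1)$. Let $\omega,\nu$ be orthonormal vectors, and put $e_1:=(\omega+\nu)/\sqrt2$ and $e_2:=(\omega-\nu)/\sqrt2$. Take $J=2$, $w_1=w_2=\frac12$, $a_1=a_2=0$ and

$$A_1=\mathrm{Id}-(1-\varepsilon)e_2e_2^\top,\qquad A_2=\mathrm{Id}-(1-\varepsilon)e_1e_1^\top .$$

This example shows that the Gaussian exponents $k-1$ in (5.2) are optimal.

**Proposition 5.6 (Sharpness).** *Let $k\ge2$, and let $\tilde T$ be any bi-Lipschitz $C^k$ bijection of $\mathbb R^d$ that transports $\gamma$ to the mixture of Example 5.5. Then $\limsup_{|x|\to\infty}|x|^{1-k}\|D^k\tilde T(x)\|>0$.*

**Proof.** Suppose not. Put $y_n:=n\omega$ and $x_n:=\tilde T^{-1}(y_n)$, so that $|x_n|$ is of order $n$. The maps

$$T_n(z):=n\big(\tilde T(x_n+z/n)-y_n\big)$$

are uniformly bi-Lipschitz and fix $0$, and $D^kT_n\to0$ locally uniformly. Along a subsequence, $x_n/n\to\xi$ and $T_n\to L$ locally uniformly. The limit $L$ is a bi-Lipschitz polynomial with $L(0)=0$, so it is linear and invertible.

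By the change of variables formula, $\rho_{\rm tar}\circ\tilde T/\rho_{\rm ref}$ lies between two positive constants. Compare its values at $x_n+z/n$ and at $x_n$, and note that the two components agree at $y_n$. With $b_j:=A_j^{-2}\omega$, the limit $n\to\infty$ gives

$$e^{-b_1\cdot Lz}+e^{-b_2\cdot Lz}\le Ce^{-\xi\cdot z}\qquad\text{for all }z\in\mathbb R^d.$$

This forces $L^\top b_1=\xi=L^\top b_2$, which contradicts $b_1\ne b_2$. ∎

### 5.1. Mixtures with Negative Weights

Klebanov and Sullivan allow negative weights for Gaussian mixtures without scaling. The following condition permits scaling and other reference densities.

**Corollary 5.7.** *Theorem 5.2 and Corollary 5.4 remain true for real weights that sum to one, provided that*

$$\sum_j|w_j|\rho_{j,t}\le\Lambda\rho_t\qquad\text{for all }t\in[0,1]. \tag{5.3}$$

**Proof.** Appendix A.1 is written under (5.3), which is automatic for non-negative weights. ∎

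## 6. Comparison with the Uncorrected Map

In Example 5.5, the field $v_t$ drives points away from the hyperplane $\nu^\perp$ at a rate of order $|x|^2$. Far from the origin, $S$ therefore acts almost like a discontinuous map. Klebanov and Sullivan (2023, Remark 5.5) observed such tearing between well-separated modes. Here it occurs with coinciding centres and changes the asymptotic order.

**Theorem 6.1 (Loss of order).** *Let $\eta>0$, and consider Example 5.5 with sufficiently small $\varepsilon$.*

**(a)** *Let $\omega$ and $\nu$ be the unit vectors in the directions $(-1,1,\dots,1)$ and $(d-1,1,\dots,1)$. There is $f\in C_b^\infty$ such that, for every $t_0$ and all sufficiently large $N=2^m$, every scrambled $(t_0,m,d)$-net in base 2 satisfies*

$$\big(\mathbb E\,|\operatorname{err}_N(f,S)|^2\big)^{1/2}\ge cN^{-\frac12-\frac1{2d}-\eta}.$$

*The constant $c>0$ is independent of $N$ and of the net.*

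**(b)** *Fix any sequence of deterministic rules $Q_N$ with $N\to\infty$, arbitrary nodes and arbitrary real weights. For almost every rotation of the pair $(\omega,\nu)$ within its plane, there is $f\in C_b^\infty$ with*

$$\limsup_{N\to\infty}N^{1+\eta}|\operatorname{err}_N(f,S)|=\infty .$$

**Proof.** See Appendix A.2. ∎

In high dimension, the order in (a) is close to that of Monte Carlo. Part (b) shows that no choice of sparse grid or deterministic higher-order net guarantees an order above one. Both statements concern strongly different covariances, so they do not conflict with the good performance reported for $S$ on other mixtures.

## 7. Implementation Details

Let $\mathbb P_{\rm ref}=\gamma$, and fix $j$, $t$ and $x\neq0$. Put

$$B:=A_{j,t}^{-1},\qquad z:=Bx,\qquad b:=Ba_j,\qquad h:=(A_j-\mathrm{Id})z,\qquad \beta:=t\,z\cdot b.$$

Then $v_{j,t}(\lambda x)=b+\lambda h$, and $\rho_{j,t}(\lambda x)$ is proportional to $\exp(-\lambda^2|z|^2/2+\beta\lambda)$ as a function of $\lambda$. Let $I_k:=\int_1^\infty\lambda^k\rho_{j,t}(\lambda x)\,\mathrm d\lambda$. Completing the square and integrating by parts give

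$$I_0=\rho_{j,t}(x)\frac{\sqrt{\pi/2}}{|z|}\operatorname{erfcx}\Big(\frac{|z|^2-\beta}{\sqrt2\,|z|}\Big),\qquad |z|^2I_{k+1}=\rho_{j,t}(x)+\beta I_k+kI_{k-1}.$$

Here $\operatorname{erfcx}(s)=e^{s^2}\operatorname{erfc}(s)$, and the last term is absent for $k=0$.

Component $j$ contributes $w_j(I_{d-2}\,b+I_{d-1}\,h)$ to $G_t(x)$. Since $\partial_t\rho_{j,t}=-\operatorname{div}(\rho_{j,t}v_{j,t})$, its contribution to $\partial_t\mu_t(x)$ is

$$w_j\Big[(z\cdot Bh)\,I_{d+1}+(z\cdot Bb-t\,b\cdot Bh)\,I_d-\big(t\,b\cdot Bb+\operatorname{tr}((A_j-\mathrm{Id})B)\big)I_{d-1}\Big].$$

Once $B$ is available, the correction thus costs one error function and $\mathcal O(d^2)$ operations per component.

Errors of the ODE solver are amplified only by a uniformly bounded factor. For any $C^1$ curve $y$, differentiating $\Phi_{t,1}(y(t))$ in $t$ and using (5.2) gives

$$|y(1)-T(y(0))|\le C_1\int_0^1|\dot y(t)-\tilde v_t(y(t))|\,\mathrm dt .$$

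## 8. Conclusion and Outlook

A divergence-free correction turns the explicit mixture flow into a transport with optimal derivative growth for Gaussian mixtures. The new map identifies the Sobolev spaces of target and reference, and gives convergence rates that are uniform in the number of components. The original map admits no such guarantee.

Our results are asymptotic and we report no numerical experiments. The constants may be very large when $d$ or $\Lambda$ is large, and we have not optimised $\chi$. For non-Gaussian references, the two ray integrals may require one-dimensional quadrature. Finally, Corollary 5.4 assumes isotropic smoothness of $f$. We do not claim that $T$ preserves dominating mixed smoothness, and we have not determined $\mathcal C_S$ for the original map.

## A. Supporting Technical Results

### A.1. Proof of Theorem 5.2

We assume (5.3) in place of $w_j\ge0$. The symbols $\lesssim$ and $\asymp$ hide constants with the dependence stated in the theorem.

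**Lemma A.1.** *For all $k\ge0$,*

$$\|D^k\rho_t\|\lesssim\langle x\rangle^{k(q-1)}\rho_t,\qquad\|D^kF_t\|\lesssim\langle x\rangle^{1+k(q-1)}\rho_t. \tag{A.1}$$

*On $\{|x|>1\}$, the functions $\mu_t$ and $G_t$ are smooth in $x$, with derivatives continuous in $(t,x)$. There, $\partial_t\mu_t=-\operatorname{div}G_t$ and*

$$\mu_t\asymp|x|^{-q}\rho_t,\qquad\|D^k\mu_t\|\lesssim|x|^{k(q-1)}\mu_t,\qquad\|D^kG_t\|\lesssim|x|^{1+k(q-1)}\mu_t. \tag{A.2}$$

**Proof.** Put $\zeta:=A_{j,t}^{-1}(x-ta_j)$, so that $\langle\zeta\rangle\asymp\langle x\rangle$. By (R1), $\|D^k\rho_{j,t}\|\lesssim\langle x\rangle^{k(q-1)}\rho_{j,t}$. The field $v_{j,t}$ is affine with bounded coefficients, and $q\ge0$. Leibniz's rule therefore gives $\|D^k(\rho_{j,t}v_{j,t})\|\lesssim\langle x\rangle^{1+k(q-1)}\rho_{j,t}$. Multiplying by $|w_j|$, summing and using (5.3) proves (A.1).

Next, (R1) and (R2) provide uniform constants $c,C>0$ and $R_1>1$ such that

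$$-x\cdot\nabla\log\rho_{j,t}(x)=-(\zeta+tA_{j,t}^{-1}a_j)\cdot\nabla\log\rho_{\rm ref}(\zeta)\ge d+c|x|^q-C\mathbf 1_{|x|\le R_1}. \tag{A.3}$$

Indeed, the term containing $a_j$ is $\mathcal O(\langle x\rangle^{q-1})$. For $|x|\ge1$ and $\lambda\ge1$, it follows that

$$\frac{\mathrm d}{\mathrm d\lambda}\log\big(\lambda^d\rho_{j,t}(\lambda x)\big)\le-c|x|^q\lambda^{q-1}+C\lambda^{-1}\mathbf 1_{\lambda\le R_1}.$$

Let $E(\lambda):=\int_1^\lambda\sigma^{q-1}\,\mathrm d\sigma$. Integrating in $\lambda$ and summing over $j$ gives

$$\lambda^d\rho_t(\lambda x)\lesssim\rho_t(x)\,e^{-c|x|^qE(\lambda)}. \tag{A.4}$$

Since $\lambda^q=1+qE(\lambda)$ and $E(\lambda)\to\infty$, substituting $E$ for $\lambda$ yields

$$\int_1^\infty\lambda^{d-1+kq}\rho_t(\lambda x)\,\mathrm d\lambda\lesssim\rho_t(x)\int_0^\infty(1+qE)^{k-1}e^{-c|x|^qE}\,\mathrm dE\lesssim|x|^{-q}\rho_t(x). \tag{A.5}$$

The case $k=0$ is the upper bound for $\mu_t$. For the lower bound, (A.1) with $k=1$ shows that $\rho_t(\lambda x)\asymp\rho_t(x)$ for $1\le\lambda\le1+|x|^{-q}$.

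Now differentiate $k$ times under the integrals defining $\mu_t$ and $G_t$. By (A.1), the resulting integrands are bounded by constants times the first integrand in (A.5), multiplied by $|x|^{k(q-1)}$ and $|x|^{1+k(q-1)}$ respectively. By (A.4), they have integrable majorants that are uniform in $t$ and locally uniform in $x$. This proves smoothness, continuity and (A.2). The same majorants justify differentiation in $t$, and (4.2) gives $\partial_t\mu_t=-\operatorname{div}G_t$. ∎

**Step 1: the continuity equation.** Integrate by parts in $\lambda$. The boundary terms at infinity vanish by (A.1) and (A.4), and we obtain

$$x\cdot\nabla\mu_t=-\rho_t-d\,\mu_t,\qquad(x\cdot\nabla)G_t=-F_t-(d-1)G_t. \tag{A.6}$$

Consider the antisymmetric matrix field $\Psi_t:=G_tx^\top-xG_t^\top$. Its row-wise divergence is

$$\operatorname{div}\Psi_t=(x\cdot\nabla)G_t+(d-1)G_t-x\operatorname{div}G_t=-F_t+x\,\partial_t\mu_t .$$

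Also, $\Psi_t\,x/|x|=|x|\,\Pi_xG_t$. Comparison with (5.1) shows that

$$\rho_t\tilde v_t=F_t+\operatorname{div}\big(\chi(|x|)\Psi_t\big).$$

The double divergence of a smooth antisymmetric matrix field vanishes. Hence $\partial_t\rho_t=-\operatorname{div}(\rho_t\tilde v_t)$ on all of $\mathbb R^d$.

**Step 2: proof of (a).** By Lemma A.1, $\tilde v_t$ is smooth in $x$, and $|\partial_t\mu_t|\lesssim\rho_t$ for $|x|>1$. Therefore $|\tilde v_t(x)|\lesssim\langle x\rangle$. By the quotient rule, (A.1) and (A.2), every spatial derivative of $\tilde v_t$ is bounded on each fixed ball, uniformly in $t$ and in the mixture.

The flow thus exists globally and consists of smooth diffeomorphisms. Grönwall's inequality, applied forwards and backwards in time, gives

$$\langle\Phi_{s,t}(x)\rangle\asymp\langle x\rangle. \tag{A.7}$$

By Step 1 and Liouville's formula, $\rho_t(\Phi_{s,t}(x))\det D\Phi_{s,t}(x)$ does not depend on $t$. It therefore equals $\rho_s(x)$, which proves (a).

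**Step 3: proof of (b).** By (A.7), there is a uniform $R_2>2R$ such that every trajectory starting in $\{|x|>R_2\}$ stays in $\{|x|>2R\}$. Trajectories starting in $\{|x|\le R_2\}$ stay in a fixed ball. For these, (5.2) follows by induction on $k$ from the variational equations and Grönwall's inequality.

On $\{|x|>2R\}$ we have $\tilde v_t=(\partial_t\mu_t/\rho_t)\,x$. So for $|x|>R_2$,

$$\Phi_{s,t}(x)=\lambda(x)\,x,\qquad\text{with }\lambda\text{ smooth and }\lambda\asymp1.$$

Define $H_t(x):=-\log(|x|^d\mu_t(x))$. By (A.2) and (A.6),

$$x\cdot\nabla H_t=\rho_t/\mu_t\asymp|x|^q,\qquad\|D^kH_t\|\lesssim|x|^{k(q-1)}\quad(k\ge1). \tag{A.8}$$

In particular, $\partial_tH_t+\tilde v_t\cdot\nabla H_t=-\partial_t\mu_t/\mu_t+\partial_t\mu_t/\mu_t=0$ on $\{|x|>2R\}$. Thus $H$ is conserved along these trajectories:

$$H_t(\lambda(x)x)=H_s(x). \tag{A.9}$$

Fix $x_0$ with $r:=|x_0|>R_2$, and put $\lambda_0:=\lambda(x_0)$ and $\delta:=r^{1-q}$. For $\xi$ near $0$, define $\theta(\xi)$ by $\lambda(x_0+\delta\xi)=\lambda_0+r^{-q}\theta(\xi)$. Then

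$$\Phi_{s,t}(x_0+\delta\xi)=\lambda_0x_0+\delta\,P(\xi,\theta(\xi)),\qquad P(\xi,\theta):=\lambda_0\xi+\theta\,\frac{x_0}r+r^{-q}\theta\xi .$$

The polynomial $P$ has uniformly bounded coefficients. Equation (A.9) reads $K(\xi,\theta(\xi))=0$, where

$$K(\xi,\theta):=H_t\big(\lambda_0x_0+\delta P(\xi,\theta)\big)-H_s(x_0+\delta\xi).$$

By (A.8) and the choice of $\delta$, each derivative of $K$ at $(0,0)$ is uniformly bounded. Moreover,

$$\partial_\theta K(0,0)=\frac\delta r\,x_0\cdot\nabla H_t(\lambda_0x_0)\asymp1 .$$

Differentiating $K(\xi,\theta(\xi))=0$ a total of $k$ times expresses $\partial_\theta K(0,0)\,D^k\theta(0)$ as a universal polynomial in derivatives of $K$ and lower derivatives of $\theta$. By induction, $\|D^k\theta(0)\|\lesssim1$. Hence $\delta^k\|D^k\Phi_{s,t}(x_0)\|\lesssim\delta$, which is (5.2).

**Step 4: proof of (c).** Let $y=\Phi_{s,t}(x)$ and $n\ge1$. The Faà di Bruno formula, (5.2) and (A.7) give, almost everywhere,

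$$\|D^n(f\circ\Phi_{s,t})(x)\|\lesssim\sum_{l=1}^n\langle y\rangle^{(n-l)(q-1)}\|D^lf(y)\|.$$

In view of (a), it suffices to prove

$$\|\langle y\rangle^{l(q-1)}g\|_{L^p(\mathbb P_t)}\lesssim\|g\|_{W^{l,p}(\mathbb P_t)}\qquad(l\ge0), \tag{A.10}$$

and then to take $(s,t)=(0,1)$ and $(s,t)=(1,0)$.

For $q\le1$, (A.10) is trivial. Let $q>1$ and $a\ge0$, and put $b:=p(a+q-1)$ and $X(y):=\langle y\rangle^{b-q}y$. By (A.3),

$$-\operatorname{div}(\rho_{j,t}X)\ge\big(c\langle y\rangle^b-C\langle y\rangle^{b-q}\big)\rho_{j,t}\ge\big(c'\langle y\rangle^b-C'\big)\rho_{j,t}.$$

For compactly supported $g\in W^{1,p}$, multiply by $|g|^p$, integrate by parts, and sum over $j$ using (5.3). This gives

$$\int\langle y\rangle^b|g|^p\,\mathrm d\mathbb P_t\lesssim\int|g|^p\,\mathrm d\mathbb P_t+\int\langle y\rangle^{b-q+1}|g|^{p-1}|\nabla g|\,\mathrm d\mathbb P_t .$$

Since $b-q+1=(p-1)(a+q-1)+a$, Young's inequality yields

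$$\|\langle y\rangle^{a+q-1}g\|_{L^p(\mathbb P_t)}\lesssim\|\langle y\rangle^ag\|_{L^p(\mathbb P_t)}+\|\langle y\rangle^a\nabla g\|_{L^p(\mathbb P_t)}.$$

Cutoffs with uniformly bounded gradients and Fatou's lemma remove the restriction on the support. Induction on $l$, with $a=(l-1)(q-1)$, proves (A.10). ∎

### A.2. Proof of Theorem 6.1

In this subsection, constants may depend on $d$, $\varepsilon$ and $t_0$.

Write $y_i:=e_i\cdot x(t)$ along a trajectory of $v_t$. Change time by $e^{-\tau}=1-t(1-\varepsilon)$, so that $0\le\tau\le\tau_*:=\log(1/\varepsilon)$. With $p:=\rho_{1,t}/(\rho_{1,t}+\rho_{2,t})$, the ODE becomes

$$y_1'=-(1-p)y_1,\qquad y_2'=-p\,y_2,\qquad 2p-1=\tanh\big(\tfrac14(y_1^2-y_2^2)(e^{2\tau}-1)\big).$$

The coordinates orthogonal to $e_1$ and $e_2$ stay fixed. The quadrant $y_1,y_2>0$ is invariant in both time directions. In this quadrant, put $P:=y_1(0)y_2(0)$ and $\theta:=\log(y_1/y_2)$. Then

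$$y_1y_2=Pe^{-\tau},\qquad\theta'=\tanh(P\sinh\tau\,\sinh\theta). \tag{A.11}$$

In particular, $|\theta|$ is non-decreasing.

**Lemma A.2.** *Let $K\ge1$ and $\sinh(\tau_*-2)\ge8K$. For all sufficiently large $r$ and all $x$ with $|x-r\omega|\le1$,*

$$\pm\nu\cdot x\ge e^{-Kr^2}\quad\Longrightarrow\quad\pm\nu\cdot S(x)\ge1 .$$

**Proof.** By symmetry, consider the plus sign. For large $r$ we have $P\ge r^2/3$, so $\beta:=\frac12P\sinh(\tau_*-2)\ge\frac43Kr^2$. At time zero, $\theta\ge(y_1-y_2)/y_1\ge e^{-Kr^2}/r\ge e^{-\beta}$.

Since $\tanh z\ge\frac12\min(z,1)$ for $z\ge0$, (A.11) gives $\theta'\ge\min(\beta\theta,\frac12)$ on $[\tau_*-2,\tau_*]$. If $\beta\theta<\frac12$ throughout $[\tau_*-2,\tau_*-1]$, then $\theta(\tau_*-1)\ge e^\beta\theta(0)\ge1$. Otherwise $\theta'\ge\frac12$ on $[\tau_*-1,\tau_*]$. In both cases $\theta(\tau_*)\ge\frac12$.

Therefore $\nu\cdot S(x)=\sqrt{2\varepsilon P}\,\sinh(\theta(\tau_*)/2)\ge1$ for large $r$. ∎

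**Proof of (a).** Fix $K\ge\max(1,1/(4\eta))$, and let $\varepsilon$ be as in Lemma A.2. Let $f(y):=\psi(\nu\cdot y)$, where $\psi\colon\mathbb R\to[0,1]$ is smooth, equals 1 on $(-\infty,-1]$ and vanishes on $[1,\infty)$. Put $g:=f\circ S\circ T^{\mathcal N}$.

We use the variance formula of Owen (1997, Theorem 2); see also Pan and Owen (2021, Section 2.3). It writes the variance of the scrambled estimator as a sum of non-negative terms. For each $\mathbf k\in\mathbb N_0^d$, one of these terms is $\Gamma_{\mathbf k}\sigma_{\mathbf k}^2/N$, where

$$\sigma_{\mathbf k}^2=\sum_B|B|\Big(\frac1{|B|}\int_Bg\,h_B\Big)^2,\qquad\Gamma_{\mathbf k}=\frac1N\sum_{n,n'}\prod_{i=1}^d\big(2M^{n,n'}_{i,\mathbf k_i+1}-M^{n,n'}_{i,\mathbf k_i}\big).$$

Here $B$ runs over the dyadic boxes with side lengths $2^{-\mathbf k_i}$, and $h_B$ is the $\pm1$-valued tensor Haar function of $B$. The indicator $M^{n,n'}_{i,l}$ equals 1 when the $i$th coordinates of the unscrambled points $n$ and $n'$ share their first $l$ binary digits.

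*Choice of level.* Fix $k_0\in\mathbb N$ with $s_1:=2^{-k_0}\nu_1\le\nu_2/8$, and consider the levels $\mathbf k=(k+k_0,k,\dots,k)$. Let $Z_k$ count the ordered pairs of points that lie in a common box of this level, including the pairs with $n=n'$.

For $k\ge m/d$, the net property gives $N\le Z_{k+1}\le Z_k\le2^{t_0}N$. So some $k$ between $\lceil m/d\rceil$ and $\lceil m/d\rceil+2^{t_0+1}$ satisfies $Z_k-Z_{k+1}\le N/2$. Pairs counted by $Z_{k+1}$ contribute $1$ to $N\Gamma_{\mathbf k}$. The other pairs counted by $Z_k$ contribute at least $-1$, and all remaining pairs contribute $0$. For this $k$ we thus have

$$\Gamma_{\mathbf k}\ge\tfrac12,\qquad2^k\asymp N^{1/d}.$$

*Localisation.* Put $r^2:=K^{-1}\log N$ and $u_*:=(T^{\mathcal N})^{-1}(r\omega)$. Every coordinate of $r\omega$ has modulus $r/\sqrt d$, and the standard normal density there is $\varphi_*=(2\pi)^{-1/2}N^{-1/(2dK)}$.

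Let $\mathcal U$ be the cube with centre $u_*$ and half-width $\varphi_*r^{-2}$. The normal density equals $\varphi_*(1+o(1))$ within distance $2r^{-2}$ of $\pm r/\sqrt d$. Hence, for large $N$, the cube $\mathcal U$ lies in $(0,1)^d$, and $T^{\mathcal N}$ maps it into the ball of Lemma A.2. The function

$$\ell(u):=2^k\varphi_*\,\nu\cdot T^{\mathcal N}(u)$$

satisfies $\ell(u_*)=0$ and $\partial_i\ell=2^k\nu_i(1+o(1))$, uniformly on $\mathcal U$. By Lemma A.2, $g=\mathbf 1_{\ell<0}$ on $\mathcal U$, except where $|\ell|\le2^k\varphi_*/N=o(1)$.

*Haar coefficients.* Let $B\subset\mathcal U$ be a box of level $\mathbf k$ with lower corner $u_B$ and affine coordinates $z\in[0,1]^d$. On $B$,

$$\ell=\ell(u_B)+s_1z_1+\nu_2(z_2+\dots+z_d)+o(1).$$

Call $B$ *good* if $\zeta:=-\ell(u_B)\in[s_1,4s_1]$. For a good box, the set $\{s_1z_1+\nu_2(z_2+\dots+z_d)<\zeta\}$ lies in $\{z_i<\frac12\text{ for all }i\ge2\}$. Therefore

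$$\frac1{|B|}\int_Bg\,h_B=\int_0^1\operatorname{sgn}(\tfrac12-z_1)\,\frac{(\zeta-s_1z_1)^{d-1}}{(d-1)!\,\nu_2^{d-1}}\,\mathrm dz_1+o(1)\ge c>0 .$$

The last bound is uniform in $\zeta\in[s_1,4s_1]$, because $(\zeta-s_1z_1)^{d-1}$ is strictly decreasing in $z_1$.

*Counting.* Put $W:=2^k\varphi_*r^{-2}$, which tends to infinity. Consider the rows of boxes in $\mathcal U$ that are parallel to the first axis and whose other coordinates lie within $\frac12\varphi_*r^{-2}$ of those of $u_*$. There are at least $(W-2)^{d-1}$ such rows.

Since $\nu_2+\dots+\nu_d=\nu_1$, the value $\ell(u_B)$ increases along each row from below $-\nu_1W/4$ to above $\nu_1W/4$, in steps of $s_1+o(1)$. Each row therefore contains a good box. For large $N$ we conclude that

$$\sigma_{\mathbf k}^2\ge c\,2^{-kd}W^{d-1}=c\,2^{-k}(\varphi_*r^{-2})^{d-1}\ge c'N^{-\frac1d-\frac1{2K}}.$$

The variance is at least $\sigma_{\mathbf k}^2/(2N)$, and $1/(4K)\le\eta$. This proves (a). ∎

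**Proof of (b).** Put $h:=\cosh\tau_*$, and take $\varepsilon$ so small that $1/(h-1)<\eta$. Define $r$ by

$$\delta:=e^{-r^2(h-1)/2}=\frac1{N\log N}.$$

Let $\mathcal B$ be the ball with centre $r\sqrt\varepsilon\,\omega$ and radius $r^{-3}$. On $\mathcal B$, direct evaluation gives $\rho_{\rm tar}\asymp e^{-r^2h/2}=\delta^{h/(h-1)}$.

A trajectory that ends in $\mathcal B$ has $P=r^2/2+\mathcal O(r^{-2})$, and $|\theta|=\mathcal O(r^{-4})$ at all times. By (A.11), $\theta'=P\theta\sinh\tau\,(1+\mathcal O(r^{-4}))$. It follows that

$$|\theta(0)|\le Cr^{-4}e^{-r^2(h-1)/2}\le\delta$$

for large $r$. Since $\nu\cdot x/\omega\cdot x=\tanh(\theta/2)$, the set $S^{-1}(\mathcal B)$ lies in the wedge $\{\omega\cdot x>0,\ |\nu\cdot x|\le\delta\,\omega\cdot x\}$.

Rotate $(\omega,\nu)$ by a uniformly distributed angle. A given node lies in the wedge with probability at most $\delta$. So the wedge contains a node of $Q_N$ with probability at most $1/\log N$. By Fatou's lemma, for almost every angle the wedge is node-free for infinitely many $N$. Fix such an angle.

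For these $N$, let $f_N$ be a fixed non-negative smooth bump, translated and dilated so that it is supported in $\mathcal B$. Then

$$Q_N(f_N\circ S)=0,\qquad\|f_N\|_{C^k}\le C_kr^{3k},\qquad\mathbb E_{\mathbb P_{\rm tar}}[f_N]\ge c\,r^{-3d}\delta^{h/(h-1)}.$$

As $r^2\asymp\log N$, the ratio $N^{1+\eta}|\operatorname{err}_N(f_N,S)|/\|f_N\|_{C^k}$ is unbounded for every $k$. Thus the continuous functionals $N^{1+\eta}\operatorname{err}_N(\cdot,S)$ are not equicontinuous on the Fréchet space $C_b^\infty$. By the Banach–Steinhaus theorem, they are unbounded at some $f\in C_b^\infty$. ∎
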